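\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Can an Adaptive Log Refute a Markov Decision Process:\\
Regret Determines the Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust tests of the Markov assumption rely on a fixed behavior policy and on accurate forward and backward learners. Logs produced by learning agents or clinicians need not meet these conditions. We determine what can be detected when the behavior policy is unknown and may depend on the entire history. Given any online forecaster with regret $R$ for the forward model, we construct a test that is valid in finite samples for every such log. From $N$ blocks of transitions it detects carry-over effects of order $N^{-1/2}+R/N$. It needs no backward model, stationarity or mixing. Conversely, for every model class that permits the logger to shift and rescale the forward regression, no test improves on this rate by more than a constant factor when $R$ is the minimax regret. Root-$N$ power is therefore possible exactly when the regret is $O(\sqrt N)$. In a linear model with $d$ features, the largest $d$ that permits root-$N$ power falls from order $N$ for independent data to order $\sqrt N/\log N$ for adaptive logs. For tabular models we prove a different sharp threshold, $N^{2/3}$ state-action pairs.
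\end{abstract}

\section{Introduction}
Reinforcement learning (RL) usually treats the recorded state as the state of a Markov decision process (MDP). If this Markov assumption (MA) is wrong, earlier actions may have effects that the state does not record, and a policy that ignores them can perform poorly. \citet{shi} proposed to test MA by multiplying two residuals. A forward learner predicts the next state from the present, and a backward learner predicts the past from the present. The bias of the product is the product of the two learning errors. Their theory assumes that actions follow one fixed rule that sees only the current state, that long trajectories are geometrically ergodic, and that both learners converge faster than the inverse fourth root of the sample size.

The first assumption is hard to defend where the test is most needed. An RL agent revises its policy as data arrive. A clinician who doubts that the state is sufficient will consult the history. In these cases the forward regression is still a fixed property of the environment under MA. The backward regression also depends on the policy, so it can change arbitrarily at every step and cannot be learned. We ask whether MA can be tested with root-$N$ power from such a log, and what the best possible power is when it cannot.

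\subsection{Contributions}
First, we give a test that needs only a forward learner. We run two copies of an online forecaster on labels that are tilted in opposite directions. Their regret bounds enclose the unknown bias from above and below, and a scalar update keeps the two bounds close. The test has finite-sample level for every behavior policy (Theorem \ref{size}). It detects effects of order $N^{-1/2}+R/N$, where $R$ is the regret (Theorem \ref{power}). Since $R/N$ is on the scale of a \emph{squared} prediction error, this is the second-order bias for which a backward learner was previously used. If a consistent backward learner is available, at any rate, and $R=o(\sqrt N)$, the statistic is asymptotically equivalent to the oracle product of residuals (Theorem \ref{oracle}).

Second, we prove a converse that holds class by class. Call a class \emph{tunable} if the logger can shift and rescale the forward regression by known amounts. Every class becomes tunable when two scalar controls are added. For every tunable class $\F$, with minimax regret $R_N(\F)$, the smallest uniformly detectable effect is
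\begin{equation}\label{main}
\theta_N^*(\F)\asymp \frac{1}{\sqrt N}+\frac{R_N(\F)}{N}
\end{equation}
(Theorem \ref{equiv}). The constants do not depend on $\F$. No convexity, smoothness or entropy condition is imposed, and no logarithm is lost. The proof turns any adversary that forces regret into a logger that makes an MDP look like a second-order process.

Third, we obtain sharp boundaries for the standard models. The boundary is $N^{-1/2}+(d/N)\log(eN/d)$ for linear models with $d$ features. It is $N^{-1/2}+(K/N)^{3/2}$ for tabular models with $K$ state-action pairs. The second result needs separate arguments, and it shows that tunability cannot be dropped from \eqref{main}. With independent data, both models allow root-$N$ power with a number of parameters proportional to $N$.

The results concern conditional means of features chosen by the analyst. They are statistical: our test adds constant work per round to that of the forecasters, but forecasters with optimal regret need not be efficient.

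\subsection{Related work}
The closest tests are those of \citet{shi} and \citet{zhou}, which build on \citet{chenhong}. They require both learners to be accurate. Some restriction on the model is needed for conditional independence testing even with independent data \citep{shah,sutherland}. Tests and confidence intervals for sequential or adaptive data are available when the assignment probabilities or the logging algorithm are known \citep{hadad,nair,grunwald,linsemi}. We assume neither.

With independent data, balancing weights can replace a propensity model \citep{athey,hirshberg}. Those weights depend on the whole design, which in an adaptive log depends on the noise. \citet{deshpande} and \citet{deshpande2} use predictable weights to debias adaptive linear regression. Our upper bound extends this line of work to arbitrary classes and black-box forecasters. \citet{lattimore} and \citet{linlimits} show that adaptivity can inflate the error of a single coefficient by a factor of order $\sqrt d$ when the design is unrestricted. We identify the smaller loss that remains when the covariate of interest keeps a positive conditional variance. \citet{bkw} show that second-order bias is unavoidable if only the accuracy of the learners is known. Our lower bound holds when the model class itself is known, even if it is parametric.

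Several ingredients have precedents. The passage from regret to a confidence statement follows \citet{abbasi}. Refitting a black box on perturbed responses is used by \citet{wainwright} to bound prediction error. Our scalar update is a form of defensive forecasting \citep{vovk}; see also \citet{angelopoulos}. The lower bound uses the minimax duality of \citet{abernethy}, the gradual release of private information in the manner of \citet{aumann}, and the conservation of directed information \citep{massey}.

\subsection{Organization of the paper}
Section \ref{setup} defines the problem. Section \ref{test} presents the test and its guarantees, and Section \ref{limits} gives the converse. Section \ref{select} treats order selection, and Section \ref{examples} works out four model classes. The remaining proofs are in Appendix \ref{proofs}.

\section{Model setup}\label{setup}
\subsection{MDP under an arbitrary logger}
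The log contains $n$ trajectories with $T$ transitions each. Initial states and actions are chosen by a \emph{logger}, an arbitrary randomized rule that may use everything recorded so far in any trajectory. MA states that, given everything recorded before it, each next state has law $\mathcal P(\cdot\,|\,s,a)$, where $(s,a)$ is the current state-action pair. A test must be valid for every pair of a kernel and a logger. In particular, the logger may reflect knowledge of $\mathcal P$, as an experienced clinician does.

Fix a lag $Q\ge1$ and two features with values in $[-1,1]$: a function $f$ of a state and a function $g$ of $Q+1$ consecutive state-action pairs. Cut the trajectories into
\[
N=n\lfloor T/(Q+1)\rfloor
\]
disjoint blocks of $Q+1$ transitions, ordered by the time of their last transition. Block $i$ yields a \emph{round} $(X_i,W_i,Y_i)$. The \emph{context} $X_i\in\X$ is its last state-action pair, $W_i$ is the value of $g$ on the block, and $Y_i$ is the value of $f$ at the state that follows $X_i$.

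Let $\G_i$ be the $\sigma$-field generated by $X_i$, the earlier rounds, and any auxiliary randomization that the test used in those rounds. Let $\F$ be a class of functions from $\X$ to $[-1,1]$ that models the forward regression $\varphi(x)=\int f\,d\mathcal P(\cdot\,|\,x)$. By the tower property, MA implies
\[
H_0:\quad \E(Y_i\,|\,\G_i,W_i)=\varphi(X_i)\ \hbox{ for all $i$, for some }\varphi\in\F .
\]
Nothing is assumed about the law of $(X_i,W_i)$ given the past.

\subsection{Carry-over effects}
The basic violation of MA is an effect of the past that bypasses the state. Fix $v\in(0,1]$. For $0<|\theta|\le1$, consider
\[
H_\theta:\quad \E(Y_i\,|\,\G_i,W_i)=\varphi(X_i)+\theta W_i,\quad \Var(W_i\,|\,\G_i)\ge v\ \hbox{ for all $i$, for some }\varphi\in\F .
\]
The variance bound is an overlap condition. It says that the present does not determine the recent past. The conditional mean $\psi_i=\E(W_i\,|\,\G_i)$, which is the backward regression, may change arbitrarily with $i$.

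The \emph{detection boundary} $\theta_N^*(\F)$ is the infimum of the $\rho\in(0,1]$ for which some test has size at most $1/4$ on $H_0$ and power at least $3/4$ on every $H_\theta$ with $|\theta|\ge\rho$. It is $1$ if there is no such $\rho$. Constants in $\asymp$ depend only on $v$ unless stated otherwise.

Our lower bounds use rounds in which $W_i$ and $Y_i$ are signs. Such rounds arise from actual decision processes with $Q=1$. Take states $\{-1,0,1\}$, and let the actions be the two signs and the elements of $\X$. Playing a sign leads to state $0$. Playing $x\in\X$ leads to a state in $\{-1,1\}$ with mean $\varphi(x)$. A logger that plays $W_1,X_1,W_2,X_2,\ldots$ can realize any such law in $H_0$, and the log contains nothing besides the rounds. Adding $\theta$ times the preceding sign to the mean gives a second-order MDP that realizes $H_\theta$.

\subsection{Forecasters and regret}
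A \emph{forecaster} maps $(x_1,z_1,\ldots,x_{i-1},z_{i-1},x_i)$, with $x_j\in\X$ and $z_j\in\{-1,1\}$, to a prediction $\hat z_i\in[-1,1]$. It has \emph{regret at most $R$ against $\F$} if
\begin{equation}\label{regret}
\sum_{i=1}^N(\hat z_i-z_i)^2-\sum_{i=1}^N\{\varphi(x_i)-z_i\}^2\le R
\end{equation}
for every sequence and every $\varphi\in\F$. The minimax regret $R_N(\F)$ is the infimum of the achievable $R$. We take forecasters to be measurable. This is no restriction when contexts take countably many values, as they do in all our lower bounds.

The squared loss on $[-1,1]$ is $1/8$-exp-concave. Hence exponential weighting of $M$ forecasters has total loss within $8\log M$ of the best of them \citep[Section 3.3]{cbl}. In particular, if $\F$ has an $\epsilon$-cover of size $M$ in the supremum norm, then
\begin{equation}\label{cover}
R_N(\F)\le 8\log M+4N\epsilon .
\end{equation}

We call $\F$ \emph{tunable} if $0\in\F$, the class $\F_0=\F\setminus\{0\}$ is nonempty, and for all $x\in\X$ and $|b|+|\lambda|\le1$ there is a context $x'$ such that
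\begin{equation}\label{tune}
\varphi(x')=b+\lambda\varphi(x)\quad\hbox{for all }\varphi\in\F_0 .
\end{equation}
Any class has a tunable extension, which consists of zero and the functions $(x,b,\lambda)\mapsto b+\lambda\varphi(x)$. One may think of $b$ as an additive control and of $\lambda$ as a dose. The extension raises covering numbers in the supremum norm by at most one. Tunability is not required by our test.

\section{Testing the Markov assumption}\label{test}
\subsection{The role of the backward learner}
For weights $w_i$ and a forward learner $\widehat\varphi$, the statistic $\sum_iw_i\{Y_i-\widehat\varphi(X_i)\}$ has bias $\sum_iw_i(\varphi-\widehat\varphi)(X_i)$. In general this is of first order in the learning error. Taking $w_i$ to be a backward residual is meant to reduce it to second order.

This can fail under a mild dependence on history. Let the states be i.i.d.\ and unaffected by the actions. Let the actions be signs, with $A_0,A_1$ independent and fair, and $A_t=A_{t-2}$ with probability $3/4$. Then MA holds, and the backward regression of $A_{t-1}$ on $(S_t,A_t)$ is exactly zero. If the forward error is $(\varphi-\widehat\varphi)(s,a)=\epsilon a$, the lag-one product of residuals has mean
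\[
\E\big[\{f(S_{t+2})-\widehat\varphi(S_{t+1},A_{t+1})\}A_{t-1}\big]=\epsilon/2 .
\]
Here a different backward regression would repair the statistic. For a general logger there is no fixed regression to learn.

\subsection{Tilted forward learning}
We use the forward learner to bound its own bias. Suppose it is trained on the response \emph{plus} a multiple of the weight. If its errors $\varphi-\widehat\varphi$ were positively correlated with the weights, the true function $\varphi$ would predict the tilted labels much better than the learner does. A regret bound rules this out. A second copy, tilted the other way, gives the opposite inequality.

Fix $\kappa\in(0,1/2]$. The only condition on the learner is the following.

\medskip\noindent(R) The forecaster has regret at most $R$ against $\kappa\F=\{\kappa\varphi:\varphi\in\F\}$.\medskip

If $\F$ is convex and contains zero, then $\kappa\F\subseteq\F$. If $\F$ is tunable, the factor $\kappa$ can be absorbed into the context. In both cases a forecaster with regret $R$ against $\F$ yields (R).

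Algorithm \ref{alg} also accepts $\G_i$-measurable guesses $\widehat\psi_i\in[-1,1]$ of $W_i$. The default is $\widehat\psi_i=0$.

\begin{algorithm}
\caption{Tilted Forward Learning}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} two copies of a forecaster, indexed by $+$ and $-$; $\kappa$, $R$, $\alpha$. Set $a_0=0$ and $\ell=\log(4/\alpha)$.
\FOR{$i=1,\ldots,N$}
\STATE \textbf{Step 1:} Obtain the predictions $\hat z_i^+,\hat z_i^-$ at $X_i$, and set $\Delta_i=\hat z_i^+-\hat z_i^-$.
\STATE \textbf{Step 2:} Let $p_i$ be the point of $[-1,1]$ nearest to $\widehat\psi_i+a_{i-1}\Delta_i$. Set $w_i=W_i-p_i$ and $a_i=a_{i-1}+w_i\Delta_i$.
\STATE \textbf{Step 3:} Using fresh randomness, draw signs $Z_i^\pm$ with means $\kappa Y_i\pm w_i/4$. Give the label $Z_i^\pm$ to copy $\pm$.
\ENDFOR
\STATE Set $U^\pm=\sum_iw_i(Y_i-\hat z_i^\pm/\kappa)$ and $t_\alpha=\sqrt{8N\ell}+2(R+16\ell)/\kappa$.
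\STATE \textbf{Reject} if $U^+>t_\alpha$ or $U^-<-t_\alpha$.
\end{algorithmic}
\end{algorithm}

The analysis covers the null and the alternatives together. It assumes only that, for some $\varphi\in\F$ and $\theta\in[-1,1]$,
\begin{equation}\label{weak}
\E(Y_i-\theta W_i\,|\,\G_i)=\varphi(X_i)\quad\hbox{for all }i .
\end{equation}

\begin{lemma}\label{tilt}
Assume (R) and \eqref{weak}. Fix $\ell>0$, and put $e_i^\pm=\hat z_i^\pm-\kappa\varphi(X_i)$ and $D=R+16\ell+4\kappa^2\theta^2N$. For each choice of sign, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{tiltineq}
\frac12\sum_i(e_i^\pm)^2\mp\sum_iw_ie_i^\pm\le2D .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Fix the sign and omit the superscript. Write
\[
Z_i-\kappa\varphi(X_i)=\zeta_i+\kappa\theta W_i\pm w_i/4 .
\]
Given $\G_i$, the variable $\zeta_i$ has mean zero by \eqref{weak}. It equals $Z_i-(\kappa\theta\pm1/4)W_i$ plus a constant, so it lies in an interval of length $4$. Since $e_i$ is $\G_i$-measurable, Hoeffding's lemma gives $\E\exp\{\sum_i(e_i\zeta_i/8-e_i^2/32)\}\le1$. Thus $2\sum_ie_i\zeta_i\le\frac12\sum_ie_i^2+16\ell$ with probability at least $1-e^{-\ell}$.

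The regret bound against $\kappa\varphi$ reads $\sum_i[e_i^2-2e_i\{Z_i-\kappa\varphi(X_i)\}]\le R$. Also, $2\kappa\theta e_iW_i\le e_i^2/4+4\kappa^2\theta^2$. The three inequalities give $\frac14\sum_ie_i^2\mp\frac12\sum_iw_ie_i\le D$.\hfill$\Box$\medskip

Lemma \ref{tilt} says that $U^+$ has little upward bias and $U^-$ has little downward bias. The gap between them is $U^--U^+=a_N/\kappa$. Step 2 keeps this gap small for every sequence, although $p_i$ need not be close to $\psi_i$.

\begin{lemma}\label{calib}
We always have $a_N^2\le2\sum_iw_i(p_i-\widehat\psi_i)+4\sum_i\Delta_i^2$ and $|a_N|\le5\sqrt N$.
\end{lemma}

\noindent\textbf{Proof:} Since $p_i$ is a projection onto an interval that contains $W_i$, we have $w_i(\widehat\psi_i+a_{i-1}\Delta_i-p_i)\le0$. Hence
\[
a_i^2-a_{i-1}^2=2w_ia_{i-1}\Delta_i+w_i^2\Delta_i^2\le2w_i(p_i-\widehat\psi_i)+4\Delta_i^2 .
\]
Summing gives the first claim. The bounds $w_i(p_i-\widehat\psi_i)\le(W_i-\widehat\psi_i)^2/4\le1$ and $\Delta_i^2\le4$ then give $a_N^2\le18N$.\hfill$\Box$

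\subsection{Bidirectional guarantees}
The results depend on $n$ and $T$ only through $N$. They apply equally to many short trajectories and to a single long one.

\begin{thm}\label{size}
Under (R) and $H_0$, Algorithm \ref{alg} rejects with probability at most $\alpha$, for every $N$, every logger and every choice of $\widehat\psi_i$.
\end{thm}

If one knows only that $R=o(\sqrt N)$, one can omit $R$ from $t_\alpha$. The same proof then gives level $\alpha+o(1)$, uniformly over loggers.

Power is governed by the average conditional covariance
\[
\Gamma=\frac1N\sum_{i=1}^N\Cov(W_i,Y_i\,|\,\G_i).
\]

\begin{thm}\label{power}
Assume (R) and \eqref{weak} with $\theta\ge0$, and take $\widehat\psi_i=0$. The probability that
\begin{equation}\label{signal}
\Gamma\ge72\kappa\theta^2+\frac{320}{\kappa}\left(\sqrt{\frac{\ell}{N}}+\frac{R+\ell}{N}\right)
\end{equation}
and yet Algorithm \ref{alg} does not reject is at most $\alpha$. For $\theta\le0$ the same holds with $-\Gamma$ in place of $\Gamma$. In particular, there is a universal $C$ such that, with $\kappa=v/144$, the power on $H_\theta$ is at least $1-\alpha$ whenever
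\[
|\theta|\ge\frac{C}{v^2}\left(\sqrt{\frac{\ell}{N}}+\frac{R+\ell}{N}\right).
\]
\end{thm}

The case $\theta=0$ of \eqref{weak} covers violations of any form. It holds, for example, for i.i.d.\ rounds from a partially observable process whose one-step regression $\E(Y|X)$ lies in $\F$. Then $\Gamma$ converges to $\E\Cov(W,Y|X)$, which is the forward-backward moment of \citet{shi} at the shortest lag.

When the backward regression can be learned, tilting has no first-order effect on the statistic.

\begin{thm}\label{oracle}
Fix $\kappa$. Assume (R) with $R=o(\sqrt N)$, and \eqref{weak} with $\theta=O(N^{-1/2})$. If $N^{-1}\sum_i\E(\widehat\psi_i-\psi_i)^2\to0$, then
\[
U^\pm=\sum_i(W_i-\psi_i)\{Y_i-\varphi(X_i)\}+o_p(\sqrt N).
\]
\end{thm}

\section{The detection boundary}\label{limits}
Regret is defined through adversarial labels, whereas the responses under $H_0$ follow a correctly specified model. One might therefore expect the term $R/N$ to be an artifact of the method. The next theorem shows that it is necessary.

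\begin{thm}\label{lower}
Let $\F$ be tunable and $0<\theta\le1$. Suppose a test has size at most $\alpha$ on $H_0$. Then the infimum of its power on $H_\theta$ is at most
\[
\alpha+\frac{44N\theta}{R_N(\F_0)} .
\]
This remains true if size is required only for loggers under which $W_i$ is a sign with $|\psi_i|\le1/2$, and power only for alternatives with $\varphi=0$ in which $W_i$ is a fair sign given $\G_i$.
\end{thm}

Together with Theorems \ref{size} and \ref{power}, this gives our main result.

\begin{thm}\label{equiv}
There are universal constants $c,C>0$ such that, for every tunable class $\F$ and every $N$,
\[
c\left(\frac1{\sqrt N}+\frac{R_N(\F)}N\right)\le\theta_N^*(\F)\le\frac C{v^2}\left(\frac1{\sqrt N}+\frac{R_N(\F)}N\right).
\]
The upper bound also holds for every convex class that contains zero.
\end{thm}

For tunable classes, then, $\theta_N^*\to0$ if and only if the class is learnable online, that is, $R_N=o(N)$. Root-$N$ power is attainable if and only if $R_N=O(\sqrt N)$. This is the online counterpart of the fourth-root condition on the forward learner. Under arbitrary logging, no higher-order bias correction can relax it.

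The idea behind Theorem \ref{lower} is as follows. Draw $\varphi$ at random. The logger selects a context at which the analyst's posterior mean of $\varphi$ is zero. It then selects a sign $W$ that looks fair to the analyst but is slightly correlated with the unknown value of $\varphi$ there. The response now appears to depend on $W$, with coefficient exactly $\theta$. Each such round uses up some of the analyst's uncertainty. We show that the available supply is at least the minimax regret, and that a round uses only $O(\theta)$ of it.

\section{Model selection}\label{select}
The sequential rule of \citet{shi} can now be applied to arbitrary logs. To test order $k$, use the last $k$ state-action pairs as the context, with a lag $Q\ge k$. Run Algorithm \ref{alg} at level $\alpha/B$ for each of $B$ choices of $(f,g)$. Let $\widehat k$ be the first order at which none of these tests rejects.

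If the system has order $k_0$ and (R) holds at that order, Theorem \ref{size} gives $\prob(\widehat k>k_0)\le\alpha$. Suppose also that, at each lower order, one of the tests meets the conditions of Theorem \ref{power}, with \eqref{signal} holding almost surely. A union bound then gives $\prob(\widehat k\ne k_0)\le\alpha+(k_0-1)\alpha/B$. The number of features enters the required signal only through $\ell=\log(4B/\alpha)$.

\section{Examples}\label{examples}
\subsection{Linear models}
Let $\X=\{x\in\mathbb R^d:\|x\|_1\le1\}$ be the set of feature vectors, and let $\mathcal L_d=\{x\mapsto\beta^\top x:\|\beta\|_\infty\le1\}$.

\begin{cor}\label{linear}
For $2\le d\le N$,
\[
\theta_N^*(\mathcal L_d)\asymp\frac1{\sqrt N}+\frac dN\log\frac{eN}d .
\]
\end{cor}

The second term is absent for i.i.d.\ rounds when $d\le N/2$. In that case one takes $w$ to be the least-squares residual of $(W_i)$ on $(X_i)$. Given the design, $\sum_iw_iY_i$ has mean $\theta\|w\|^2$ and variance at most $\|w\|^2$, and $\|w\|^2$ is of order at least $vN$. In an adaptive log one cannot condition on the design. Corollary \ref{linear} shows that no other method recovers the loss.

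\subsection{Tabular models}
Let $\mathcal T_K$ consist of all functions from $\{1,\ldots,K\}$ to $[-1,1]$. Its regret has the same order as that of $\mathcal L_K$, but it is not tunable. The logger can no longer steer the posterior mean to zero. It can still abandon a state-action pair at a well-chosen time, as an agent does when it eliminates an action.

\begin{thm}\label{tabular}
For $1\le K\le N$,
\[
\theta_N^*(\mathcal T_K)\asymp\frac1{\sqrt N}+\left(\frac KN\right)^{3/2}.
\]
\end{thm}

Root-$N$ power is thus possible exactly when $K=O(N^{2/3})$.

\subsection{Smooth models and trees}
Let $\F$ be the unit H\"older ball of smoothness $s$ on $[0,1]^p$, with $s\ne p/2$. Its entropy in the supremum norm is $O(\epsilon^{-p/s})$. By \citet[Theorem 1]{rs}, its regret is $O(N^{p/(2s+p)})$ if $s>p/2$ and $O(N^{1-s/p})$ if $s<p/2$. Theorem \ref{equiv} gives the upper bound in
\[
\theta_N^*(\F)\asymp N^{-1/2}+N^{-s/p},
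\]
where the constants also depend on $s$ and $p$. For the lower bound, visit $N$ points of a regular grid and draw fair signs $W_i$. If $\theta$ is a small multiple of $N^{-s/p}$, a sum of disjoint bumps in $\F$ satisfies $\varphi(X_i)=\theta W_i$ for all $i$. The resulting mixture of null laws is itself a law in $H_\theta$.

Finally, consider trees with one split, $x\mapsto\lambda\sign(\tau-x)$ on $[0,1]$ with $|\lambda|\le1$. Take $\lambda=\theta$ and draw $\tau$ uniformly. Let $X_1,X_2,\ldots$ be the queries of a bisection search for $\tau$, and let $W_i=\sign(\tau-X_i)$. After averaging over $\tau$, each $W_i$ is fair given $\G_i$, and $Y_i$ has conditional mean $\theta W_i$. Hence $\theta_N^*=1$ for every $N$. A class that is very easy to learn from independent data can therefore make the testing problem unsolvable for adaptive logs.

\appendix
\section{Technical proofs}\label{proofs}
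In the first three proofs we write $M=\sum_iw_i\{Y_i-\varphi(X_i)\}$, so that
\begin{equation}\label{decomp}
U^\pm=M-\kappa^{-1}\sum_iw_ie_i^\pm .
\end{equation}
Note that $\Delta_i=e_i^+-e_i^-$, and hence $\sum_iw_ie_i^+-\sum_iw_ie_i^-=a_N$. When both inequalities \eqref{tiltineq} hold, we therefore have
\begin{equation}\label{both}
\Big|\sum_iw_ie_i^\pm\Big|\le2D+|a_N|,\qquad\sum_i\Delta_i^2\le16D+4|a_N| .
\end{equation}
The second bound follows by adding the two inequalities and using $\Delta_i^2\le2(e_i^+)^2+2(e_i^-)^2$.

\subsection{Proof of Theorem \ref{size}}
Under $H_0$, the $i$th term of $M$ has mean zero given $(\G_i,W_i)$ and lies in an interval of length $2|w_i|\le4$. By the Azuma--Hoeffding inequality, each of $M$ and $-M$ exceeds $\sqrt{8N\ell}$ with probability at most $e^{-\ell}$.

Condition \eqref{weak} holds with $\theta=0$. By Lemma \ref{tilt} and \eqref{decomp}, each of the inequalities
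\[
U^+\le M+2(R+16\ell)/\kappa,\qquad U^-\ge M-2(R+16\ell)/\kappa
\]
fails with probability at most $e^{-\ell}$. The rejection probability is therefore at most $4e^{-\ell}=\alpha$.

\subsection{Proof of Theorem \ref{power}}
Let $\theta\ge0$ and $\varepsilon_i=Y_i-\theta W_i-\varphi(X_i)$. Since $W_i=w_i+p_i$,
\[
M=\sum_i(\theta w_i^2+w_i\varepsilon_i)+\theta\sum_iw_ip_i .
\]
The forecast $p_i$ is $\G_i$-measurable, and $\E(\varepsilon_i|\G_i)=0$. It follows that
\[
\E(\theta w_i^2+w_i\varepsilon_i\,|\,\G_i)\ge\theta\Var(W_i|\G_i)+\Cov(W_i,\varepsilon_i|\G_i)=\Cov(W_i,Y_i|\G_i).
\]
The terms of the first sum are bounded by $10$ in absolute value. By the Azuma--Hoeffding inequality, that sum is at least $N\Gamma-15\sqrt{N\ell}$ with probability at least $1-e^{-\ell}$. Lemma \ref{calib} with $\widehat\psi_i=0$ gives $\theta\sum_iw_ip_i\ge-2\sum_i\Delta_i^2$.

Combine these bounds with \eqref{decomp}, \eqref{both} and $\kappa\le1/2$. With probability at least $1-3e^{-\ell}$,
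\begin{align*}
U^+&\ge N\Gamma-15\sqrt{N\ell}-(18D+5|a_N|)/\kappa\\
&\ge N\Gamma-72\kappa\theta^2N-15\sqrt{N\ell}-(18R+288\ell+25\sqrt N)/\kappa .
\end{align*}
Since $\ell>1$, this gives
\[
U^+-t_\alpha\ge N\Gamma-72\kappa\theta^2N-(34\sqrt{N\ell}+20R+320\ell)/\kappa,
\]
which is positive under \eqref{signal}. Replacing $W_i$ by $-W_i$ and exchanging the two copies turns $U^+$ into $-U^-$. This proves the case $\theta\le0$.

Under $H_\theta$ we have $\Gamma\sign(\theta)\ge v|\theta|$. With $\kappa=v/144$ we also have $72\kappa\theta^2\le v|\theta|/2$. The last claim follows.

\subsection{Proof of Theorem \ref{oracle}}
Apply Lemma \ref{tilt} with $\ell=\log N$, so that $D=o(\sqrt N)$. Then \eqref{both} holds with probability at least $1-2/N$. Since $|a_N|\le5\sqrt N$ and $\Delta_i^2\le4$, we get $\E\sum_i\Delta_i^2=o(N)$.

Next, $2w_i(p_i-\widehat\psi_i)\le(W_i-\widehat\psi_i)^2-w_i^2$. The right side has conditional mean $(\widehat\psi_i-\psi_i)^2-(p_i-\psi_i)^2$ given $\G_i$. Lemma \ref{calib} now yields
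\[
\E a_N^2+\E\sum_i(p_i-\psi_i)^2\le\E\sum_i(\widehat\psi_i-\psi_i)^2+4\E\sum_i\Delta_i^2=o(N).
\]
By \eqref{decomp} and \eqref{both}, $U^\pm=M+o_p(\sqrt N)$. The difference between $M$ and the oracle statistic is
\[
\sum_i(\psi_i-p_i)\varepsilon_i+\theta\sum_i(\psi_i-p_i)W_i .
\]
The first sum is a martingale with second moment $o(N)$. The second term is $o_p(\sqrt N)$ by the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem \ref{lower}}
Let $\mathbb Q_\theta$ be the law of a pair of signs $(W,Y)$ with $\E W=\E Y=0$ and $\E WY=\theta$. Equivalently, $W$ is fair and $\E(Y|W)=\theta W$.

A \emph{disguise} is a finitely supported joint law of a function $\varphi\in\F_0$, an integer $L\ge0$ and rounds $(X_i,W_i,Y_i)_{i\le L}$ with the following properties. Conditionally on the event $L\ge i$, the earlier rounds and $X_i$:
\begin{itemize}
\item[(a)] $(W_i,Y_i)$ has law $\mathbb Q_\theta$;
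\item[(b)] given $\varphi$ as well, the mean of $W_i$ lies in $[-1/2,1/2]$, and the mean of $Y_i$ given $W_i$ is $\varphi(X_i)$.
\end{itemize}
For as long as it lasts, a disguise is both an alternative and a mixture of null laws. Steps 1--4 construct a disguise with large $\E L$. Step 5 converts this into a bound on power.

\subsubsection{Step 1: a randomized adversary}
For a history $h$ of $N$ labelled contexts, put $V(h)=-\inf_{\varphi\in\F_0}\sum_t\{\varphi(x_t)-z_t\}^2$. For shorter histories, put
\[
V(h)=\sup_x\min_{\hat z\in[-1,1]}\max_{z=\pm1}\{(\hat z-z)^2+V(h,x,z)\}.
\]
The forecaster that plays the minimizer has regret at most $V(\emptyset)$, so $V(\emptyset)\ge R_N(\F_0)$. By the minimax theorem, the inner minimum of maxima equals
\[
\max_{m\in[-1,1]}\E\{(m-Z)^2+V(h,x,Z)\},
\]
where $Z$ is a sign with mean $m$.

Fix $R'<R_N(\F_0)$. Choose a nearly optimal context and an optimal mean at every node, and a nearly optimal function at every leaf. We obtain a random sign vector $Z=(Z_1,\ldots,Z_N)$, contexts $x_t$ determined by $Z_{<t}$, and a function $\varphi\in\F_0$ determined by $Z$, such that
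\begin{equation}\label{bayes}
R'\le\sum_{t=1}^N\E\{(Z_t-m_t)^2-(Z_t-F_t)^2\},\qquad m_t=\E(Z_t|Z_{<t}),\quad F_t=\varphi(x_t).
\end{equation}

\subsubsection{Step 2: the logger}
Draw $Z$ in secret. Information is then published in stages $t=1,\ldots,N$. At any moment of stage $t$, condition on everything published so far. Let $m$ be the mean of $Z_t$, let $\bar F$ and $\sigma^2$ be the mean and variance of $F_t$, and put
\[
c=\Cov(Z_t,F_t),\qquad\Phi=2c-\sigma^2 .
\]
Note that $\Phi\le2\sigma-\sigma^2\le1$.

If $\Phi\le32\theta$, or if $\lceil1/\theta\rceil$ rounds have already been published in this stage, publish $Z_t$ and end the stage. Otherwise we have $c>16\theta$, $\sigma^2<2c$ and $\theta<1/32$. In that case set $\lambda=\sqrt{\theta/c}<1/4$, so that
\begin{equation}\label{balance}
\lambda^2c=\theta,\qquad\lambda^2\sigma^2\le2\theta .
\end{equation}
Use \eqref{tune} to select, as a function of the published information, a context $X$ with $\varphi(X)=\lambda(F_t-\bar F)$. Given $Z$ and the past, draw independent signs $W$ and $Y$ with means $\lambda(Z_t-m)$ and $\varphi(X)$. Publish the round $(X,W,Y)$, update the conditional moments, and repeat.

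Given the published information, $\E W=\E Y=0$ and $\E WY=\lambda^2c=\theta$. Properties (a) and (b) follow by the tower property, so the published rounds form a disguise. Let $L_t$ be the number of rounds in stage $t$, so that $L=\sum_tL_t$.

Let $\tilde m_t$ and $\Phi_t$ be the values of $m$ and $\Phi$ at the start of stage $t$. At that moment $Z_{<t}$ is public, and the conditional mean of the $t$th term of \eqref{bayes} equals $\Phi_t+(\tilde m_t-m_t)^2-(\tilde m_t-\bar F)^2$. Hence
\begin{equation}\label{split}
R'\le\sum_t\E\Phi_t+\sum_t\E(\tilde m_t-m_t)^2 .
\end{equation}

\subsubsection{Step 3: the effect of a round on its own stage}
We show that a round lowers $\Phi$ by at most $7\theta$ in conditional mean. All moments in this step are conditional on the information published before the round. By the law of total covariance, revealing a variable lowers $c$ on average by the mean product of the changes in $m$ and $\bar F$.

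Reveal $W$ first. The two changes are $\lambda W\Var(Z_t)$ and $\lambda Wc$. Their product is at most $\lambda^2c=\theta$.

Now reveal $Y$. Given $W$, it is a sign with mean $\theta W$ and variance $1-\theta^2$. Regression on a sign is linear. Thus the conditional mean of any function $G$ of $Z$ changes by
\[
\lambda\Cov(G,F_t\,|\,W)\,\frac{Y-\theta W}{1-\theta^2}.
\]
Since $|\Cov(Z_t,F_t|W)|\le1$, the mean product of the two changes is
\[
\frac{\lambda^2\,\E\{\Cov(Z_t,F_t|W)\Var(F_t|W)\}}{1-\theta^2}\le\frac{\lambda^2\sigma^2}{1-\theta^2}\le\frac52\theta .
\]
So $c$ falls by at most $7\theta/2$ on average. The variance $\sigma^2$ does not increase on average, and the claim follows.

At the end of stage $t$, either $\Phi\le32\theta$, or $\theta L_t\ge1\ge\Phi$. In both cases $\Phi\le32\theta+\theta L_t$. Since $L_t$ is bounded, optional stopping gives
\begin{equation}\label{own}
\E\Phi_t\le32\theta+8\theta\,\E L_t .
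\end{equation}

\subsubsection{Step 4: the effect of a round on later stages}
Let $O_t$ be the list of rounds published in stage $t$, and let $I$ denote mutual information. Pinsker's inequality gives $\E(\tilde m_t-m_t)^2\le2I(Z_t;O_{<t}|Z_{<t})$. Two applications of the chain rule give
\[
\sum_tI(Z_t;O_{<t}|Z_{<t})=\sum_{s<t}I(Z_t;O_s|Z_{<t},O_{<s})=\sum_sI(Z_{>s};O_s|Z_{\le s},O_{<s}).
\]
Expand each term of the last sum over the rounds of stage $s$. The decision to publish a round and its context are determined by earlier publications, so they contribute nothing. The sign $W$ also contributes nothing, because it depends on $Z$ only through $Z_s$, which is conditioned on.

The contribution of $Y$ is at most the expected Kullback--Leibler divergence of its conditional law, given $Z$ and the past, from the law of a fair sign. A sign with mean $u$ has divergence at most $u^2$. By \eqref{balance}, the contribution is therefore at most $2\theta$ times the probability that the round is published. Summing over all rounds,
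\[
\sum_t\E(\tilde m_t-m_t)^2\le4\theta\,\E L .
\]
Together with \eqref{split} and \eqref{own}, this proves
\begin{equation}\label{life}
R'\le32N\theta+12\theta\,\E L .
\end{equation}

\subsubsection{Step 5: from expected length to power}
Let $\pi$ be the supremum of $\prob(L\ge N)$ over all disguises. If we condition a disguise on having at least $k$ rounds and on their values, and then delete these rounds, the result is again a disguise. Hence every disguise satisfies $\prob(L\ge jN)\le\pi^j$ for all $j$, and so $(1-\pi)\E L\le N$. Multiplying \eqref{life} by $1-\pi$ and letting $R'$ increase to $R_N(\F_0)$, we obtain
\[
1-\pi\le44N\theta/R_N(\F_0).
\]

Take any disguise and truncate it after $N$ rounds. If $L<N$, complete it at a context where all of $\F$ vanishes. Such a context exists by \eqref{tune}. We do this in two ways.

In the first, the missing pairs $(W,Y)$ are drawn from $\mathbb Q_0$. By (b), the law of the $N$ rounds given $\varphi$ lies in $H_0$ and has $|\psi_i|\le1/2$. So the test rejects with probability at most $\alpha$.

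In the second, the missing pairs are drawn from $\mathbb Q_\theta$. By (a), the law of the $N$ rounds lies in $H_\theta$, with regression function $0\in\F$ and fair $W_i$.

The two logs coincide when $L\ge N$. The power against the second is therefore at most $\alpha+\prob(L<N)$. Taking the infimum over disguises proves the theorem.

\subsection{Proof of Theorem \ref{equiv} and Corollary \ref{linear}}
The upper bound in Theorem \ref{equiv} follows from Theorems \ref{size} and \ref{power}, with $\alpha=1/4$ and $R=R_N(\F)+1$.

For the lower bound, first fix a context and compare $N$ independent draws from $\mathbb Q_\theta$ and from $\mathbb Q_0$. Their divergence is at most $N\theta^2$. By Pinsker's inequality,
\begin{equation}\label{param}
\theta_N^*(\F)\ge(2N)^{-1/2}\quad\hbox{whenever }0\in\F .
\end{equation}
Theorem \ref{lower} gives $\theta_N^*(\F)\ge R_N(\F_0)/(88N)$. Exponential weighting of a forecaster for $\F_0$ and the zero forecaster gives $R_N(\F)\le R_N(\F_0)+8\log2$. These three bounds prove Theorem \ref{equiv}.

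The class $\mathcal L_d$ is convex, contains zero, and has an $\epsilon$-cover of size at most $(1+2/\epsilon)^d$. Taking $\epsilon=d/N$ in \eqref{cover} gives the upper bound in Corollary \ref{linear}.

For the lower bound, let $\F_0$ consist of the members of $\mathcal L_d$ with $\beta_d=1$. Then $\F_0\cup\{0\}$ is tunable: in \eqref{tune}, multiply $x$ by $\lambda$ and add $b$ to its last coordinate. Draw $\beta_1,\ldots,\beta_{d-1}$ independently and uniformly from $[-1,1]$. Present each of the first $d-1$ basis vectors $m=\lfloor N/d\rfloor$ times, with independent labels of mean $\beta_j$. After $t$ labels, the expected posterior variance of $\beta_j$ is $2/\{3(t+2)\}$. The expected excess loss of any forecaster over $\beta$ is at least the sum of these variances. Hence
\[
R_N(\F_0)\ge\tfrac23(d-1)\log(1+m/2).
\]
Theorem \ref{lower} and \eqref{param} complete the proof.

\subsection{Proof of Theorem \ref{tabular}}
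\subsubsection{Part 1: upper bound}
We may assume $K\le vN/8$, since otherwise the bound $\theta_N^*\le1$ suffices. Put $m=\lfloor N/(2K)\rfloor$. Use the first $m$ visits to each context $x$ for training, and let $\widehat\varphi(x)$ be the mean of their responses. Call all later visits \emph{active}. There are at least $N/2$ active rounds.

In an active round, let $w_i$ be $W_i$ minus the value of $W$ at the previous active visit to $X_i$. At the first active visit, let $w_i=W_i$. In training rounds, let $w_i=0$. By telescoping,
\[
\Big|\sum_{i:X_i=x}w_i\Big|\le1\ \hbox{ for every }x,\qquad\sum_iw_iW_i\ge\frac12\sum_iw_i^2 .
\]
Let $U=\sum_iw_i\{Y_i-\widehat\varphi(X_i)\}$ and $\varepsilon_i=Y_i-\varphi(X_i)-\theta W_i$, with $\theta=0$ under $H_0$. Define
\[
\mathcal E=\Big|\sum_iw_i\varepsilon_i\Big|+\frac1m\sum_x\Big|\sum_{i\ \rm training,\ \it X_i=x}\varepsilon_i\Big|+\Big|\sum_i\{w_i^2-\E(w_i^2|\G_i)\}\Big| .
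\]
Each sum over $i$ is a martingale. Bounding second moments gives $\E\mathcal E\le E_0:=6\sqrt N+K/\sqrt m$.

Under $H_0$ we have $|U|\le\mathcal E$. Under $H_\theta$, every active round has $\E(w_i^2|\G_i)\ge v$, and the effect shifts each $\widehat\varphi(x)$ by at most $|\theta|$. Hence
\[
|U|\ge|\theta|(vN/4-K)-\mathcal E\ge|\theta|vN/8-\mathcal E .
\]
Reject when $|U|>4E_0$. By Markov's inequality, the size is at most $1/4$, and the power is at least $3/4$ once $|\theta|>64E_0/(vN)$. Since $m\ge N/(4K)$, this is the stated rate.

\subsubsection{Part 2: lower bound}
By \eqref{param}, we may assume $K\ge32$. Put $m=\lceil8N/K\rceil$ and $\theta=m^{-3/2}/8$. We construct a mixture of null laws and a mixture of alternatives under which the record of a single context has the same law. Each logger stays at the context for at most $m$ rounds.

For a history of signs $h=(w_1,y_1,\ldots,w_i,y_i)$, define a function $q_h$ on $\mathbb R$ by $q_\emptyset=\mathbf 1_{[-1/2,1/2]}$ and
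\begin{equation}\label{rec}
q_{h,w,y}(\mu)=\frac12\min\{q_h(\mu),q_h(\mu-2\theta w)\}\,\frac{1+\mu y}2 .
\end{equation}

Under the null, the regression value $\mu$ has density $q_\emptyset$. After history $h$, the logger plays each $w\in\{-1,1\}$ with probability
\[
\frac{\min\{q_h(\mu),q_h(\mu-2\theta w)\}}{2q_h(\mu)},
\]
and otherwise leaves the context. By induction, the joint density of $\mu$ and the event of reaching $h$ is $q_h(\mu)$.

Under the alternative, the regression value $\beta$ has density $q_\emptyset(\beta+\theta)$. Set $w_0=1$. After history $h$, the logger plays each sign with probability
\[
\frac{\min\{q_h(\beta+\theta),q_h(\beta-\theta)\}}{2q_h(\beta+\theta w_i)},
\]
and otherwise leaves. Thus $W$ is fair whenever a round takes place. By induction and \eqref{rec}, the joint density of $\beta$ and the event of reaching $h$ is $q_h(\beta+\theta w_i)$.

Both constructions reach $h$ with probability $\int q_h$. Their records, including the lengths, therefore have the same law.

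We next show that the record has length $m$ with probability at least $1/4$. Fix $|\mu|\le1/4$ and a history $h$ of length $m$. Since $2\theta m\le1/4$, unrolling \eqref{rec} gives
\[
q_h(\mu)=4^{-m}\prod_{i=1}^m\{1+(\mu+\delta_i)y_i\}
\]
for some numbers $\delta_i$ with $\delta_m=0$ and $|\delta_{i+1}-\delta_i|\le2\theta$. Put $\xi_i=y_i/(1+\mu y_i)$ and $\Xi_j=\sum_{i\le j}\xi_i$. Then $|\xi_i|\le4/3$ and $|\delta_i\xi_i|\le1/3$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and then summation by parts,
\[
\sum_i\log(1+\delta_i\xi_i)\ge-2\theta\sum_{j<m}|\Xi_j|-\frac{64}9\theta^2m^3 .
\]
If the $y_i$ are independent signs with mean $\mu$, the $\xi_i$ are centered, so $\E|\Xi_j|\le\frac43\sqrt m$. Summing over the histories of length $m$ and applying Jensen's inequality,
\[
\sum_hq_h(\mu)\ge\exp\Big(-\frac83\theta m^{3/2}-\frac{64}9\theta^2m^3\Big)=e^{-4/9}>\frac12 .
\]
Integration over $|\mu|\le1/4$ proves the claim.

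Finally, run the construction independently at contexts $1,\ldots,K$ in turn, and keep the first $N$ rounds. If fewer than $N$ are produced, complete the log at context $1$ with fair signs $W_i$. By Hoeffding's inequality, at least $K/8$ contexts yield $m$ rounds each, except with probability $e^{-K/32}<1/2$. In that case no completion is needed. The two mixtures are therefore at total variation distance less than $1/2$, and no test has size at most $1/4$ and power at least $3/4$. This gives
\[
\theta_N^*(\mathcal T_K)\ge\frac{m^{-3/2}}{8}\ge\frac1{216}\left(\frac KN\right)^{3/2},
\]
which together with \eqref{param} proves the theorem.

\end{document}
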